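\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\ep}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\lm}{\lambda}
\newcommand{\SB}{S_{\mathrm B}}
\newcommand{\E}{\mathbb E}
\newcommand{\Err}{\mathcal E}

\begin{document}

\title{\bf Optimal Coverage Tuning for Multistage Estimation of a Binomial Parameter with Prespecified Sample Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen's multistage scheme estimates a binomial parameter within a margin $\ep$ by sampling until two exact tail probabilities are at most $\zeta\delta$. His theorem guarantees confidence $1-\delta$ for $\zeta\le 1/(2(\tau+1))$, where $\tau$ grows like $\ln(1/\ep)$. We determine the best constant at high confidence. For Chen's own sample sizes it is $1/2$, the constant of a single stage, uniformly in $\ep$. For arbitrary prespecified sample sizes, as $\ep$ and $\delta$ tend to zero, it is $1/\{2\Phi(\sqrt{2/\pi})+e^{-1/\pi}\}=0.4343\ldots$, however many stages are used.
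\end{abstract}

\section{Introduction}

The number of Bernoulli trials needed to estimate a probability $p$ within a margin $\ep$ depends strongly on $p$. It is therefore natural to inspect the data at several sample sizes, fixed in advance, and to stop as soon as the estimate appears precise enough. Chen \cite{Chen} proposed to stop when two exact binomial tails are at most $\zeta\delta$. His Theorem 1 proves that the confidence level is at least $1-\delta$ if $\zeta\le1/(2(\tau+1))$, where $\tau+1$ bounds the number of stages. Since $\tau$ is of order $\ln(1/\ep)$, this correction eventually costs a factor of order $\ln\ln(1/\ep)$ in sample size.

Later work tunes $\zeta$ by computer for each margin, confidence level and set of sample sizes \cite{ChenF,Frey,CC}. The general analytic guarantee in \cite[Section 3.1]{CC} is again a sum over the stages, and Budde et al.\ \cite{Budde} describe the soundness of a related scheme as empirical but unproven. The optimal stopping rules of \cite{YMM} control coverage averaged over a prior. One can also avoid counting stages by controlling the error at all sample sizes simultaneously, as confidence sequences do \cite{Robbins}. At high confidence this approach cannot go beyond $\zeta=1/4$ for Chen's rule. Indeed, by the limit law for the last time at which the sample mean is $\ep$ away from $p$ \cite{HF} and the reflection principle, each tail is then doubled.

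We show that the scheme is considerably better than either argument suggests. With geometrically growing sample sizes, the price of repeated inspection vanishes as $\delta\to0$. With arbitrary prespecified sample sizes, at most two stages contribute to each kind of error when $p$ is not close to $0$ or $1$. We evaluate this contribution and show that the endpoints are no worse. The largest possible inflation of the error is asymptotically $15.12\%$, and it is attained.

Section 2 contains the results, and Section 3 concludes. The proofs are in the appendices.

The following notation is used throughout. The variables $X_1,X_2,\ldots$ are independent Bernoulli variables with mean $p\in(0,1)$, $q=1-p$, and $K_n=X_1+\cdots+X_n$. We write $\Phi$ for the standard normal distribution function and $W$ for standard Brownian motion. For $u\in(0,1)$, let
\[
\SB(k,l,n,u)=\sum_{i=k}^l\binom ni u^i(1-u)^{n-i},\qquad
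D(y,u)=y\ln\frac yu+(1-y)\ln\frac{1-y}{1-u}.
\]
For $u\notin(0,1)$ we put $\SB=0$ and $D=\infty$. We always assume $0<\ep<\frac12$ and $0<\zeta\delta<\frac12$, and we set
\[
\al=\zeta\delta,\qquad z=\Phi^{-1}(1-\al),\qquad L=z^2/2 .
\]

\section{Estimation of the Binomial Parameter}

A \emph{schedule} is a deterministic sequence of positive integers $n_1<\cdots<n_s$ with $n_s\ge\ln(1/\al)/(2\ep^2)$. Sampling stops at the first $n$ in the schedule for which
\begin{equation}\label{stop}
\SB(K_n,n,n,K_n/n-\ep)\le\al\quad\text{and}\quad \SB(0,K_n,n,K_n/n+\ep)\le\al .
\end{equation}
By Hoeffding's inequality this happens at $n_s$ at the latest. Let $\widehat p$ be the sample mean at termination, and let
\[
\Err(p)=\Pr\{|\widehat p-p|\ge\ep\mid p\}.
\]
We call the scheme \emph{valid} if $\Err(p)\le\delta$ for all $p\in(0,1)$. The schedule of \cite[Theorem 1]{Chen} has a parameter $\rho>0$ and consists of the distinct values of
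\begin{equation}\label{grid}
\left\lceil R^{\,i/\tau-1}\,\frac{\ln(1/\al)}{2\ep^2}\right\rceil,\quad 0\le i\le\tau,
\qquad\text{where}\quad R=\frac1{2\ep^2}\ln\frac1{1-\ep},\quad
\tau=\left\lceil\frac{\ln R}{\ln(1+\rho)}\right\rceil .
\end{equation}
That theorem rests on the bound $\Err(p)\le2\al(\tau+1)$.

\subsection{Geometrically Growing Sample Sizes}

Our first result replaces $\tau+1$ by an explicit factor that does not depend on $\ep$ and tends to one. Define
\[
\omega(t)=\begin{cases}(2\al)^{(1-t)^2/(t(2-t))}&\text{for }0<t<1,\\ e^{-L(t-1)}&\text{for }t\ge1,\end{cases}
\qquad
B(\al,r)=\max_{1/r\le t\le1}\ \sum_{i\in\mathbb Z}\omega(tr^i).
\]

\begin{theorem}\label{T1}
Let $r>1$, and suppose that $n_{\ell+1}\ge rn_\ell$ for all $\ell<s$. Then, for all $\ep$, $\al$ and $p$,
\[
\Err(p)\le2\al\,B(\al,r).
\]
Moreover, $B(\al,r)=1+O(\al^{\gamma})$ as $\al\to0$, for some $\gamma=\gamma(r)>0$.
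\end{theorem}

\begin{corollary}\label{C1}
For every $\rho>0$ and $0<\zeta<\frac12$ there is $\delta_0>0$ such that the scheme with schedule \eqref{grid} is valid for all $\delta\le\delta_0$ and all $\ep\in(0,\frac12)$.
\end{corollary}

Theorem \ref{T1} is also useful at ordinary confidence levels. If the sample sizes at least double, then $\zeta=0.3$ is valid for every $\delta\le0.05$ and every $\ep$, as we check in Appendix A. For instance, schedule \eqref{grid} with $\ep=0.01$ and $\rho=1.2$ has this property, and \cite{Chen} requires $\zeta\le1/12$ for it.

\subsection{Arbitrary Sample Sizes}

For a general schedule, the cost of repeated inspection is governed by the normalized gaps
\[
t_\ell=z^2\,\frac{n_{\ell+1}-n_\ell}{n_\ell},\qquad 1\le\ell<s,
\]
through the function
\[
g(t)=\Phi(\sqrt t)+\tfrac12e^{-t/2},\qquad t\ge0 .
\]
Put $G=\max_\ell g(t_\ell)$, with $G=1$ if $s=1$. We have $g(0)=g(\infty)=1$ and $g'(t)=\frac14e^{-t/2}(\sqrt{2/(\pi t)}-1)$. Hence
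\[
1\le G\le\kappa:=g(2/\pi)=\Phi\bigl(\sqrt{2/\pi}\bigr)+\tfrac12e^{-1/\pi}=1.1512\ldots
\]

\begin{theorem}\label{T2}
For every $\eta>0$ there are $\ep_0,\al_0>0$ such that
\[
\Err(p)\le2\al\,(G+\eta)
\]
for all $\ep\le\ep_0$, all $\al\le\al_0$, all schedules and all $p\in(0,1)$.
\end{theorem}

No relation between $\ep$ and $\al$ is assumed, and the number of stages is unrestricted. The next corollary is immediate.

\begin{corollary}\label{C2}
(i) Let $\zeta<1/(2\kappa)=0.4343\ldots$. For all sufficiently small $\ep$ and $\delta$, every schedule gives a valid scheme.

(ii) Let $\zeta<\frac12$. There is $A>1$ such that, for all sufficiently small $\ep$ and $\delta$, every schedule with no $t_\ell$ in $[1/A,A]$ gives a valid scheme.
\end{corollary}

Thus frequent inspection is as harmless as rare inspection. In particular, part (ii) covers the \emph{fully sequential} schedule, which uses every integer between the first and last terms of \eqref{grid}, because there $t_\ell=O(\ep)$.

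\subsection{Optimality of the Constants}

\begin{theorem}\label{T3}
(i) For every $t>0$ there are a sequence of pairs $(\ep,\al)\to(0,0)$ and three-stage schedules along which $G\to g(t)$ and $\Err(\frac12)/(2\al)\to g(t)$.

(ii) Fix $\al\in(0,\frac12)$ and $\rho>0$. For schedule \eqref{grid}, and also for the fully sequential schedule,
\[
\liminf_{\ep\to0}\ \sup_p\Err(p)\ge2\al .
\]
\end{theorem}

Part (i) with $t=2/\pi$ shows that Corollary \ref{C2}(i) is false for every $\zeta>1/(2\kappa)$. Part (ii) shows that Corollaries \ref{C1} and \ref{C2}(ii) are false for every $\zeta>\frac12$.

\section{Conclusion}

At high confidence, the constant $1/(2(\tau+1))$ in Chen's theorem can be replaced by any number below $1/2$. For small margins, any number below $0.4343\ldots$ works for all prespecified schedules at once. Neither constant can be increased. Theorem \ref{T1} is explicit for all parameter values. Theorem \ref{T2} is proved by a subsequence argument, which gives no numerical values for $\ep_0$ and $\al_0$.

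\appendix

\section{Proof of Theorem 1 and Corollary 1}

Put $x=p-\ep$, and call $\{\widehat p\le x\}$ the \emph{lower error}. Rule \eqref{stop} is invariant under exchanging successes and failures. So the upper error at $p$ has the probability of the lower error at $1-p$. The lower error is impossible if $p<\ep$. If $p=\ep$, it requires $K_n=0$ at the first $n$ with $(1-\ep)^n\le\al$, so its probability is at most $\al$. In studying it we may therefore assume $x>0$.

We use the following inequality of Zubkov and Serov \cite{ZS}, which goes back to Alfers and Dinges. Let $C(k)=\Phi\bigl(\operatorname{sgn}(k/n-u)\sqrt{2nD(k/n,u)}\bigr)$ for $0<k<n$, $C(0)=(1-u)^n$ and $C(n)=1-u^n$. Then
\begin{equation}\label{ZS}
C(k)\le\SB(0,k,n,u)\le C(k+1)\qquad(0\le k<n,\ 0<u<1).
\end{equation}

For real $a\ge0$ and $b>0$, let $F(a,b;u)$ be the probability that a $\mathrm{Beta}(a+1,b)$ variable exceeds $u$. For integers, $F(a,b;u)=\SB(0,a,a+b,u)$. The next lemma is a two-parameter beta analogue of a comparison of gamma laws due to Harremo\"es \cite[Theorem 5]{Har}. Like that result, it is proved by showing that two densities cross once.

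\begin{lemma}\label{beta}
For $i=0,1$, let $y_i=a_i/(a_i+b_i)\le u_i<1$ and $T_i=(a_i+b_i)D(y_i,u_i)$. If $a_0\le a_1$, $b_0\le b_1$ and $T_0\le T_1$, then
\[
F(a_1,b_1;u_1)\le e^{-(T_1-T_0)}F(a_0,b_0;u_0).
\]
Also, $F(a_0,b_0;u_0)\ge\Phi(-\sqrt{2T_0})$.
\end{lemma}

\begin{proof}
Let $a>0$ and $y=a/(a+b)$. The variable $h=(1-y/u)/(1-y)$ increases from $-\infty$ to $1$ as $u$ runs through $(0,1)$. Differentiation shows that, as a function of $h$, the quantity $T=(a+b)D(y,u)$ is
\[
T(h)=\int_0^h\frac{w\,dw}{V(w)},\qquad V(w)=\frac{1-w}b+\frac{(1-w)^2}a .
\]
The beta density is proportional to $e^{-T}/(1-u)$, and $du/(1-u)$ is proportional to $dT/h$. Hence the signed root $\xi=\operatorname{sgn}(h)\sqrt{2T}$ has density proportional to $e^{-\xi^2/2}\xi/h$. For $u\ge y$, the tail $F$ is proportional to $\int_T^\infty e^{-w}\,dw/h(w)$, where $h(\cdot)$ is the increasing branch of the inverse of $T(\cdot)$. Thus $e^TF$ is nonincreasing in $T$, and in particular $F\le e^{-T}$. Since $F=e^{-T}$ when $a=0$, the first assertion holds if $a_0=0$.

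For $a_0>0$ it remains to show that the signed root for $(a_1,b_1)$ is stochastically smaller than that for $(a_0,b_0)$. Denote the corresponding functions by $V_i$ and $T^{(i)}$. At a common value of $\xi$, the ratio of the two densities is $\nu|h_0|/|h_1|$ for a constant $\nu>0$. Since $V_1\le V_0$, we have $|h_1|\le|h_0|$. So the densities coincide if $\nu\ge1$.

If $\nu<1$, the ratio exceeds one exactly when $\Delta(h_0)>0$, where $\Delta(h)=T^{(1)}(\nu h)-T^{(0)}(h)$. The derivative $\Delta'(h)$ has the sign of $hP(h)$, with $P(h)=\nu^2V_0(h)-V_1(\nu h)$. The polynomial $P$ is convex and $P(1)<0$. Hence there is $h^*\in[-\infty,1)$ such that $P>0$ on $(-\infty,h^*)$ and $P<0$ on $(h^*,1)$. Recall that $\Delta(0)=0$. If $h^*\ge0$, then $\Delta\ge0$ on $(-\infty,h^*]$ and $\Delta$ decreases afterwards. If $h^*<0$, then $\Delta$ decreases on $(-\infty,h^*)$ and $\Delta\le0$ afterwards. In both cases the difference of the densities changes sign at most once, from positive to negative. This gives the stochastic order.

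For the last assertion, choose positive integers $a_1\ge a_0$ and $b_1\ge b_0$, choose $u_1$ so that $T_1=T_0$, and use \eqref{ZS}.
\end{proof}

The function $N\mapsto F(xN,(1-x)N;p)$ is continuous, with limits $1$ at zero and $0$ at infinity. Choose $N^*>0$ at which it equals $\al$, and put $L^*=N^*D(x,p)$. By Lemma \ref{beta}, $L^*\ge L$.

\begin{lemma}\label{onelook}
For each $n$, the probability that $K_n\le xn$ and \eqref{stop} holds is at most $\al\,\omega(n/N^*)$.
\end{lemma}

\begin{proof}
Let $a$ be the largest integer in $[0,xn]$ with $\SB(0,a,n,a/n+\ep)\le\al$. If there is none, the probability is zero. Otherwise it is at most $F(a,n-a;p)$. Put $t=n/N^*$. If $t\ge1$, Lemma \ref{beta} gives
\[
F(a,n-a;p)\le F(xn,(1-x)n;p)\le\al e^{-L^*(t-1)}\le\al\,\omega(t).
\]

Now let $t<1$, $y=a/n$ and $v=(x-y)/\ep$, so that $p=y+(1+v)\ep$. The function $F(a,n-a;\cdot)$ is log-concave, being the tail of a log-concave density. It is at least $\frac12$ at $y$ and at most $\al$ at $y+\ep$. Therefore $F(a,n-a;p)\le\al(2\al)^v$, and it suffices to prove
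\begin{equation}\label{vbound}
v\ge\frac{(1-t)^2}{t(2-t)}.
\end{equation}
If $n-a>(1-x)N^*$, then $x-y>(1-x)(1/t-1)\ge\ep(1/t-1)$, which implies \eqref{vbound}. Otherwise, apply Lemma \ref{beta} to $(a,n-a)$ and $(xN^*,(1-x)N^*)$. It shows that $nD(y,y+\ep)\ge L^*$, since the opposite inequality would give $\al<\al$. Thus $t\ge D(x,x+\ep)/D(y,y+\ep)$. We have
\begin{equation}\label{split}
D(y,y+\ep)=\int_0^\ep\frac{w\,dw}{y+w}+\int_0^\ep\frac{w\,dw}{1-y-w}.
\end{equation}
The second integral increases with $y$. The first, say $A(y)$, is decreasing and log-convex. Since $t<1$ forces $v>0$, we obtain
\[
t\ge\frac{A(y+v\ep)}{A(y)}\ge\frac{A(v\ep)}{A(0)}=1-v\ln\Bigl(1+\frac1v\Bigr)\ge1-\sqrt{\frac v{1+v}},
\]
which is equivalent to \eqref{vbound}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
The function $\omega$ increases on $(0,1]$ and decreases on $[1,\infty)$. Let $t$ be the maximum of $1/r$ and those ratios $n_\ell/N^*$ that are less than one. The ratios less than one are, in decreasing order, at most $t,t/r,\ldots$. The others are, in increasing order, at least $tr,tr^2,\ldots$. Hence $\sum_\ell\omega(n_\ell/N^*)\le B(\al,r)$. Lemma \ref{onelook} and symmetry give the bound on $\Err(p)$.

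At most one of the numbers $tr^i$ lies in $(r^{-1/2},r^{1/2})$. Therefore
\[
1\le B(\al,r)\le1+\sum_{i\ge0}\bigl\{\omega(r^{-i-1/2})+\omega(r^{i+1/2})\bigr\}=1+O(\al^\gamma),
\]
because $L\sim\ln(1/\al)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
In \eqref{grid} we have $R>5/4$, and $R^{1/\tau}\ge\sqrt{1+\rho}$ if $\tau\ge2$. Before rounding, all sample sizes are at least $\log_2(1/\al)$. So for small $\al$ the ratios $n_{\ell+1}/n_\ell$ exceed a number $r>1$ depending only on $\rho$. For small $\delta$ we then have $2\zeta B(\zeta\delta,r)\le1$.
\end{proof}

We finally verify the example in Section 2.1. Since $B$ increases with $\al$, it suffices to take $\al=0.015$. The sum $\sum_{i\le0}\omega(2^it)$ increases in $t\in[\frac12,1]$, and at $t=0.6,\,0.75,\,1$ it is less than $0.548,\,0.899,\,1.323$. The sum $\sum_{i\ge1}\omega(2^it)$ decreases, and at $t=0.5,\,0.6,\,0.75$ it is less than $1.097,\,0.663,\,0.318$. Adding these bounds on each of the three intervals gives $B(0.015,2)<5/3$, as required.

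\section{Proof of Theorem 2}

Put $f_+(y)=D(y,y+\ep)$ and $f(y)=\min\{f_+(y),D(y,y-\ep)\}$. Limits are taken along sequences of parameters, whose index is suppressed.

\begin{lemma}\label{crit}
Let $y=K_n/n$. If \eqref{stop} holds, then $nf(y)\ge L$. Conversely, if $\ep/(y(1-y))\to0$, $n\ep\to\infty$ and $\liminf\{nf(y)-L\}>0$, then \eqref{stop} eventually holds.
\end{lemma}

\begin{proof}
Apply \eqref{ZS} to both tails. For the converse, convexity gives
\[
nD(y+1/n,y+\ep)\ge nf_+(y)-\ln\frac{(y+\ep)(1-y)}{y(1-y-\ep)}=nf_+(y)-o(1),
\]
and the other tail is symmetric.
\end{proof}

We shall repeatedly use Ville's inequality: a nonnegative supermartingale started at one reaches the level $A$ with probability at most $1/A$.

\begin{lemma}\label{far}
For $v\ge0$, the probability that there is an $n$ with \eqref{stop} and $K_n/n\le x-v\ep$ is at most $e^{-(1+v)L}$.
\end{lemma}

\begin{proof}
We may assume $x_1=x-v\ep\ge0$. Let $y=K_n/n\le x_1$. By convexity of $D(y,\cdot)$, the log-likelihood ratio of $x_1$ against $p$ satisfies
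\[
n\{D(y,p)-D(y,x_1)\}\ge n\,\frac{p-x_1}{\ep}\,D(y,y+\ep)\ge(1+v)L
\]
whenever \eqref{stop} holds. Ville's inequality applies.
\end{proof}

Define
\[
I=D(x,p),\qquad \lm=\ln\frac{p(1-x)}{xq},\qquad U_n=\lm(K_n-xn),\qquad
\beta_n=\frac{e^{-nI}}{\lm\sqrt{2\pi nx(1-x)}},
\]
and let $Y_t=t+W_t$. A direct calculation gives
\begin{equation}\label{gint}
\int_{-\infty}^\infty e^u\Pr\{\min(u,u+Y_t)\le0\}\,du=\E\max(1,e^{-Y_t})=g(t).
\end{equation}
The following lemma uses the change of measure that is standard in boundary crossing problems \cite{Sieg}.

\begin{lemma}\label{local}
Suppose that $\ep/(pq)\to0$ and $nI\to\infty$.

(i) On bounded intervals, the law of $U_n$ divided by $\beta_n$ converges weakly to $e^u\,du$. Also $\Pr\{U_n\le0\}\sim\beta_n$, and $\Pr\{K_n=j\}\sim\lm\beta_n$ if $j=xn+O(1)$.

(ii) For an absolute constant $C$, eventually, for all $M\ge0$,
\[
\Pr\{U_n\le-M\}+\Pr\{U_n>M,\ U_m\le0\text{ for some }m>n\}\le C\beta_ne^{-M/2}.
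\]

(iii) The process $U_{n+\lfloor t/(2I)\rfloor}-U_n$, $t\ge0$, is independent of $U_n$ and converges weakly to $Y$.
\end{lemma}

\begin{proof}
We have $\lm\sim\ep/(pq)\to0$ and $2I\sim\lm\ep\sim\lm^2pq$. So (iii) is the functional central limit theorem. With $u=\lm(j-xn)$,
\[
\Pr\{K_n=j\mid p\}=e^{u-nI}\Pr\{K_n=j\mid x\}.
\]
The last probability is at most a constant times $\{nx(1-x)\}^{-1/2}$. Since $\lm^2nx(1-x)\to\infty$, it is asymptotic to $\{2\pi nx(1-x)\}^{-1/2}$ for bounded $u$, by Stirling's formula. Thus $\Pr\{U_n=u\}=O(\lm\beta_ne^u)$ for all $u$, and $\Pr\{U_n=u\}\sim\lm\beta_ne^u$ for bounded $u$ in a lattice of span $\lm$. This proves (i). Finally,
\[
\ln\E e^{-\frac32\lm(X_1-x)}=-\tfrac32\lm\ep+(\tfrac98+o(1))\lm^2pq<0 .
\]
By Ville's inequality, the probability of reaching $(-\infty,0]$ from $u>0$ is at most $e^{-3u/2}$. Summation over $u$ gives (ii).
\end{proof}

The next lemma shows that, away from the endpoints, only two stages matter.

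\begin{lemma}\label{interior}
If $\al\to0$ and $\ep/(pq)\to0$, then, for any sequence of schedules, the lower error has probability at most $\al(G+o(1))$.
\end{lemma}

\begin{proof}
We may pass to subsequences freely. From
\[
D(y,y\pm\ep)=\int_0^\ep\frac{w\,dw}{(y\pm w)(1-y\mp w)}
\]
we see that $f(x)\sim I$. We also see that, once $\ep\le pq/4$, the function $\ln f$ is Lipschitz with constant $4/(pq)$ on $|y-p|\le pq/2$. Put $N=L/f(x)$ and $\beta=\beta_N$. Since $NI\ge L$ and $\lm^2Nx(1-x)\sim z^2$, we have $\beta\le(1+o(1))\al$. Fix $h>0$, and call the interval $|n-N|\le h/(2I)$ the \emph{window}.

\emph{Stages before the window.} Suppose that \eqref{stop} holds at $n<N-h/(2I)$ with $y=K_n/n\le x$. Then $f(y)\ge f(x)N/n$. Either $y<p-pq/2$, or the Lipschitz bound applies. In both cases
\[
x-y\ge\tfrac14pq\,(1-n/N).
\]
If $n\le N/2$, then $x-y\ge pq/8$. By Lemma \ref{far}, all such $n$ together contribute $o(\al)$.

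Next consider the first such $n$ exceeding $N/2$, and put $m=\lceil N\rceil$. Then $xn-K_n\ge pq(N-n)/8$. A binomial median is at most the mean plus one. So, with conditional probability at least $\frac12$, we have $K_m-K_n\le p(m-n)+1$, and then
\[
U_m\le\lm\{2-(pq/8-\ep)(N-n)\}\le\lm\{2-(pq/8-\ep)h/(2I)\}\to-\infty .
\]
By Lemma \ref{local}(ii), these $n$ also contribute $o(\al)$.

\emph{Stages after the window.} Let $n'$ be the first sample size of the schedule beyond the window. If there is none, put $t=\infty$. Otherwise assume $2I(n'-N)\to t\in[h,\infty]$. If $t=\infty$, errors after the window contribute $o(\al)$, by Lemma \ref{local}(ii) with $M=0$.

Let $t<\infty$ and fix $M$. If $|U_{n'}|\le M$, the Lipschitz bound gives
\begin{equation}\label{forced}
n'f(K_{n'}/n')\ge n'f(x)-\frac{4Mf(x)}{\lm pq}\ge L+\frac h2-o(1).
\end{equation}
By Lemma \ref{crit}, sampling does not continue beyond $n'$. A lower error at a later stage therefore requires $|U_{n'}|>M$, and has probability at most $C\beta e^{-M/2}$. Since $M$ is arbitrary, these errors contribute $o(\al)$.

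\emph{The remaining stages.} Only the window and, if $t<\infty$, the stage $n'$ are left. If the window contains no stage, the remaining probability is at most $(1+o(1))\beta$, which suffices. Otherwise let $n_\ell$ be the last stage in the window. Apply Lemma \ref{local} at the beginning of the window, where $\beta_n\sim\beta e^{h/2}$. Part (ii) of that lemma allows us to restrict $U_n$ to a bounded interval. With $Z_h=\exp(-\min_{0\le w\le2h}Y_w)\ge1$, we obtain for $t<\infty$
\begin{align*}
\beta^{-1}\Pr\{U_n\le0\text{ for some $n$ in the window, or }U_{n'}\le0\}
&\to e^{h/2}\,\E\max(Z_h,e^{-Y_{t+h}})\\
&\le e^{h/2}\{g(t+h)+\E Z_h-1\}.
\end{align*}
Here $n'=n_{\ell+1}$ and $z^2/n_\ell\sim2I$, so $|t_\ell-(t+h)|\le2h+o(1)$. For $t=\infty$ the event involving $n'$ is omitted, and the limit is $e^{h/2}\E Z_h$. The function $g$ is uniformly continuous, $G\ge1$, and $\E Z_h\to1$ as $h\to0$. The lemma follows.
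\end{proof}

Near the endpoints many stages can contribute to one kind of error. This is offset by the fact that the other kind becomes negligible.

\begin{lemma}\label{upper}
If $\ep\to0$, $\al\to0$ and $p=O(\ep)$, then the upper error has probability $o(\al)$.
\end{lemma}

\begin{proof}
Put $x'=p+\ep$ and $\lm'=\ln\{x'q/(p(1-x'))\}$. Then $\lm'$ is bounded away from zero. For $y=K_n/n\ge x'$, the log-likelihood ratio of $x'$ against $p$ is $nQ(y)$, where $Q(y)=D(x',p)+\lm'(y-x')$. If $y\le\frac12$, then by \eqref{split} and its mirror image
\[
f(y)\le\int_0^\ep\frac{w\,dw}{x'+w}+O(\ep^2),\qquad Q(y)\ge\int_0^\ep\frac{w\,dw}{x'-w}.
\]
Since $x'=O(\ep)$, eventually $Q(y)\ge(1+\gamma)f(y)$ for a fixed $\gamma>0$. The same holds for $y>\frac12$, where $f(y)=O(\ep)$ and $Q(y)$ is bounded away from zero. By Lemma \ref{crit} and Ville's inequality, the upper error has probability at most $e^{-(1+\gamma)L}=o(\al)$.
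\end{proof}

\begin{lemma}\label{lower}
If $\ep\to0$, $\al\to0$ and $p=O(\ep)$, then the lower error has probability at most $(2+o(1))\al$.
\end{lemma}

\begin{proof}
We may assume that $p>\ep$ and $\ep/p\to\theta\in(0,1]$. Put
\[
c=1+\frac{(1-\theta)\ln(1-\theta)}\theta=\sum_{i\ge1}\frac{\theta^i}{i(i+1)} .
\]
Then $0<c\le\theta$, with $c=\theta$ only if $\theta=1$. By Lemma \ref{far} with $v=L^{-1/2}$, at a cost of $o(\al)$ we need only consider termination with a sample mean in
\[
\mathcal Y=[\max(0,x-\ep L^{-1/2}),\,x].
\]
Let $\psi(y)=y/f_+(y)$. By \eqref{split}, uniformly on $[0,x]$, the function $f_+$ is of exact order $\ep$, and
\[
f_+(y)-yf_+'(y)=\frac{\ep^2}{y+\ep}+O(\ep^2).
\]
Thus $\psi'$ is positive and of exact order $1/\ep$ on $[0,x]$. Uniformly on $\mathcal Y$,
\begin{equation}\label{psi}
f_+(y)\sim c\,\ep,\qquad \psi'(y)\sim\frac{\theta}{c^2\ep}.
\end{equation}

\emph{Step 1: an explicit boundary.} Put $a_j=j^je^{-j}/j!$, with $a_0=1$. By Stirling's formula, as $n\to\infty$, uniformly for $y=j/n\le x$ and $u\in(0,1)$,
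\begin{equation}\label{stirling}
\Pr\{K_n=j\mid u\}\sim a_je^{-nD(y,u)}.
\end{equation}
Suppose that \eqref{stop} holds with $K_n=j$ and $y=j/n\in\mathcal Y$. Then
\[
\al\ge\SB(0,j,n,y+\ep)\ge(1-o(1))\,\theta^{-1}\Pr\{K_n=j\mid y+\ep\}.
\]
This is trivial if $\theta=1$. If $\theta<1$, then $j\ge L\psi(y)\to\infty$, and the ratios of successive terms of the sum, read downwards from $j$, tend to $1-\theta$. Hence there is $\al'\sim\al$ such that all these pairs $(n,j)$ satisfy
\begin{equation}\label{Lam}
nf_+(j/n)\ge\Lambda_j:=\ln\frac{a_j}{\theta\al'} .
\end{equation}
Note that $0\le\Lambda_{j-1}-\Lambda_j\le1/j$.

Put $\varphi_j=\Lambda_j\psi(x)-j$, and let $k\ge1$ be the first index with $\varphi_k\le0$. Then $k=O(L)$, so $\Lambda_j\sim L$ uniformly for $j\le k$. For $j<k$, define $y_j\in[0,x)$ by $\Lambda_j\psi(y_j)=j$, and put $m_j=\Lambda_j/f_+(y_j)$, so that $j=m_jy_j$. For $j\ge k$, put $y_j=x$ and $m_j=j/x$. Let
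\[
\nu_j=\lceil m_j\rceil,\qquad E_j=\{K_{\nu_j}\le j\},\qquad d_j=xm_j-j,\qquad J=\{j<k:y_j\in\mathcal Y\}.
\]
For $j<k$, inequality \eqref{Lam} implies $j/n\le y_j$ and $n\ge m_j$. So every error under consideration implies $E_j$ for some $j\in J$ or some $j\ge k$.

\emph{Step 2: the shape of the boundary.} For $j<k$ we have $\varphi_j=\Lambda_j\{\psi(x)-\psi(y_j)\}$. By \eqref{psi}, $\theta d_j\sim c\varphi_j$ uniformly on $J$. Moreover,
\[
1\le\varphi_{j-1}-\varphi_j\le1+\psi(x)/j .
\]
For $j=k-O(1)$ the right side tends to one, because $\psi(x)\to0$ if $\theta=1$, while $k\to\infty$ if $\theta<1$. In particular $0<\varphi_{k-1}\le1+o(1)$. For fixed $i\ge0$, the index $j=k-1-i$, if nonnegative, has $x-y_j=O(\ep/L)$ and so belongs to $J$. Along a subsequence, $d_{k-1}\to d\in[0,c/\theta]\subseteq[0,1]$. Then
\begin{equation}\label{dj}
\theta d_{k-1-i}\to\theta d+ci\ \text{ for fixed }i,\qquad
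\theta d_{k-1-i}\ge ci/2\ \text{ whenever }k-1-i\in J .
\end{equation}

Convexity of $D(y,\cdot)$ gives $D(y,p)\ge f_+(y)+(x-y)\ep/p$ for $y\le x$. Also, $nD(j/n,p)$ increases in $n$ for $n\ge j/p$. So \eqref{stirling} yields, uniformly for $j\in J\cup\{k\}$,
\begin{equation}\label{mass}
\Pr\{K_{\nu_j}=j\}\le(1+o(1))\,\theta\al\,e^{-d_j\ep/p},\qquad
\Pr(E_j)\le(1+o(1))\,\al\,e^{-d_j\ep/p}.
\end{equation}
For the second bound, the ratios of successive binomial terms below $j$ are at most $x/p=1-\ep/p$.

\emph{Step 3: the indices below $k$.} We claim that
\begin{equation}\label{past}
\limsup\ \al^{-1}\Pr\Bigl(\bigcup_{j\in J}E_j\Bigr)\le\frac{c\,e^{-\theta d}}{1-e^{-c}}.
\end{equation}
If $\theta=1$, this follows by summing \eqref{mass}. Let $\theta<1$, and put $\mu=1-c/\theta\in(0,1)$. Fix $i$ and let $j=k-1-i$. By \eqref{dj}, $x(\nu_j-\nu_{j-l})\to l\mu$ for each fixed $l$. If $E_j$ occurs but $E_{j-1},\ldots,E_{j-M}$ do not, then $K_{\nu_j}=j$, and for each $1\le l\le M$ the interval $(\nu_{j-l},\nu_j]$ contains fewer than $l$ successes.

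Given $K_{\nu_j}=j$, the successes form a uniformly chosen $j$-subset of $\{1,\ldots,\nu_j\}$. Here $j\to\infty$ and $j/\nu_j\sim x\to0$. So the counts in the intervals $(\nu_{j-l},\nu_{j-l+1}]$ converge to independent Poisson variables $\Pi_l$ with mean $\mu$. By the ballot theorem of Tak\'acs \cite{Tak}, valid for i.i.d.\ nonnegative integer variables with mean $\mu<1$,
\[
\Pr\{\Pi_1+\cdots+\Pi_l<l\text{ for all }l\ge1\}=1-\mu=c/\theta .
\]
Let $M\to\infty$ and use \eqref{mass}. The probability that $j$ is the smallest index in $J$ for which $E_j$ occurs is then at most $(ce^{-\theta d-ci}+o(1))\al$. Summation over $i$ is justified by \eqref{dj} and \eqref{mass}, and gives \eqref{past}.

\emph{Step 4: the indices from $k$ on.} If $\nu_{k-1}\le\nu_k$, the event $E_k\setminus E_{k-1}$ requires that $K_{\nu_k}=k$ and that all $k$ successes occur by time $\nu_{k-1}$. Since $(\nu_{k-1}/\nu_k)^k\le\exp(d_{k-1}-1+x)$, we get
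\begin{equation}\label{corner}
\Pr(E_k\setminus E_{k-1})\le(\theta e^{d-1}+o(1))\,\al .
\end{equation}
If $\nu_{k-1}>\nu_k$ infinitely often, then $d=\theta=1$, and \eqref{corner} follows from \eqref{mass}.

For $x\le\frac12$ we have $x\sinh(\lm(1-x))\ge(1-x)\sinh(\lm x)$, and therefore
\[
\E\bigl[e^{-2\lm(X_1-x)}\mid p\bigr]=\frac{\E[e^{-\lm(X_1-x)}\mid x]}{\E[e^{\lm(X_1-x)}\mid x]}\le1 .
\]
By Ville's inequality, given $K_{\nu_k}=k+i$ with $i\ge1$, some $E_j$ with $j>k$ occurs with probability at most $e^{-2\lm(i-x)}$. The ratios of successive binomial terms give $\Pr\{K_{\nu_k}=k+i\}\le e^{\lm i}\Pr\{K_{\nu_k}=k\}$. Finally, $\lm x\to0$ and $e^{-\lm}\le1-\ep/p$. Hence
\begin{equation}\label{future}
\Pr\Bigl(\bigcup_{j>k}E_j\setminus E_k\Bigr)\le(1+o(1))\,\theta\al\sum_{i\ge1}e^{-\lm i}\le(1-\theta+o(1))\,\al .
\end{equation}

Adding \eqref{past}, \eqref{corner} and \eqref{future} bounds the probability of the lower error by $(H(d)+o(1))\al$, where
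\[
H(d)=\frac{c\,e^{-\theta d}}{1-e^{-c}}+\theta e^{d-1}+1-\theta .
\]
Since $c\le\theta\le1$ and $c/(1-e^{-c})\le1+c/2+c^2/12$,
\[
H(0)\le2+\theta\Bigl(\frac7{12}+\frac1e-1\Bigr)<2,\qquad H(1)\le\frac c{e^c-1}+1<2 .
\]
The function $H$ is convex, so $H<2$ on $[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Suppose that the theorem fails for some $\eta>0$. Then there is a sequence of parameters and schedules with $\ep\to0$, $\al\to0$ and $\Err(p)>2\al(G+\eta)$. By symmetry we may take $p\le\frac12$. Along a subsequence, either $\ep/(pq)\to0$ or $p=O(\ep)$. In the first case, Lemma \ref{interior} applied at $p$ and at $1-p$ gives $\Err(p)\le2\al(G+o(1))$. In the second case, Lemmas \ref{upper} and \ref{lower} give $\Err(p)\le2\al(1+o(1))$. Since $G\ge1$, both cases are contradictory.
\end{proof}

\section{Proof of Theorem 3}

For part (i), take integers $n$ and $k<n/2$ such that $\ep:=\frac12-\frac kn\to0$ and $n\ep^2\to\infty$. Let
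\[
p=\tfrac12,\qquad \Psi(j)=\SB(0,j,n,j/n+\ep),\qquad \al=\Psi(k).
\]
In the notation of Appendix B, $x=k/n$, $\lm\sim4\ep$ and $f(x)=I$. By Lemma \ref{local}, $\al\sim\beta_n\to0$. Comparison with $\al\sim e^{-L}/\sqrt{4\pi L}$ shows that $nI=L+o(1)$.

\begin{lemma}\label{edge}
Fix $M$. Eventually, on the event $|U_n|\le M$, condition \eqref{stop} holds if and only if $U_n\le0$.
\end{lemma}

\begin{proof}
Condition \eqref{stop} at $K_n=j$ reads $\max\{\Psi(j),\Psi(n-j)\}\le\al$. Write $u=j/n+\ep=\frac12+a\ep$, and suppose that $|a|\le3$. Put $b(w)=\Pr\{K_n=j+1\mid w\}$. Differentiating the binomial distribution function in its parameter gives
\[
\Psi(j+1)-\Psi(j)=b(u)-\int_u^{u+1/n}\frac{n-j-1}{1-w}\,b(w)\,dw .
\]
Since $1/n=o(\ep^2)$, we have, uniformly for $w=u+v/n$ with $0\le v\le1$,
\[
\frac{n-j-1}{n(1-w)}=1+2\ep+4a\ep^2+o(\ep^2),\qquad \frac{b(w)}{b(u)}=e^{-4\ep v}+o(\ep^2).
\]
It follows that $\Psi(j+1)-\Psi(j)=4\ep^2(\frac13-a+o(1))\,b(u)$. Lemma \ref{local}(i), with $u$ in place of $p$, gives $b(u)\sim4\ep\Psi(j)$. Thus, uniformly for $|a|\le3$,
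\begin{equation}\label{incr}
\ln\Psi(j+1)-\ln\Psi(j)=16\ep^3\bigl(\tfrac13-a+o(1)\bigr).
\end{equation}
On the range $|j-k|\le M/\lm$ we have $a=o(1)$, so $\Psi$ is strictly increasing there. Hence $\Psi(j)\le\al$ exactly when $j\le k$. As the index runs from such a $j$ to $n-j$, the values of $a$ form an arithmetic progression with mean $1+o(1)$. Summing \eqref{incr} gives $\Psi(n-j)<\Psi(j)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
(i) Take $n_1=n$ and $n_2=n+\lceil tn/z^2\rceil$. Take $n_3\ge\ln(1/\al)/(2\ep^2)$ so large that $t_2\to\infty$. Then $G\to g(t)$ and $2I(n_2-n_1)\to t$. Fix $M$. As in \eqref{forced}, condition \eqref{stop} eventually holds at $n_2$ whenever $|U_{n_2}|\le M$. By Lemma \ref{edge}, the lower error contains the disjoint events
\[
\{-M\le U_{n_1}\le0\}\qquad\text{and}\qquad\{0<U_{n_1}\le M,\ -M\le U_{n_2}\le0\}.
\]
By Lemma \ref{local}, their total probability divided by $\al$ tends to
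\[
\int_{-M}^0e^u\,du+\int_0^Me^u\Pr\{-M\le u+Y_t\le0\}\,du .
\]
By \eqref{gint}, this tends to $g(t)$ as $M\to\infty$. The upper error has the same probability as the lower error, so $\liminf\Err(\frac12)/(2\al)\ge g(t)$. Theorem \ref{T2} gives the reverse inequality.

(ii) Let $\ep\to0$ with $\al$ and $p$ fixed. Then $n_1\to\infty$, so $\sup_{n\ge n_1}|K_n/n-p|\to0$ almost surely. Also $f(y)/\ep^2\to1/(2y(1-y))$ locally uniformly on $(0,1)$. Fix $\eta>0$. By Lemma \ref{crit}, with probability tending to one, \eqref{stop} fails for all $n_1\le n\le(1-\eta)z^2pq/\ep^2$ and holds for all $n\ge(1+\eta)z^2pq/\ep^2$. For the fully sequential schedule, Anscombe's central limit theorem \cite{Ans} now gives $\Err(p)\to2\al$.

For schedule \eqref{grid} we have $R^{1/\tau}\to1+\rho$. So, for each fixed $i$,
\[
\ep^2n_{s-i}\to A_i:=\tfrac12(1+\rho)^{-i}\ln(1/\al).
\]
Choose $i$ with $A_i<z^2/4$, and then $p$ with $A_{i+1}<z^2pq<A_i$. With probability tending to one, sampling stops at $n_{s-i}$. Hence $\Err(p)\to2\Phi(-\sqrt{A_i/(pq)})$. This limit tends to $2\al$ as $z^2pq$ increases to $A_i$.
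\end{proof}

\end{document}
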